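\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Rsep}{R_{\mathrm{sep}}}

\begin{document}

\title{How far entanglement can improve joint source-channel coding\\
for a quantum multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders observe the components $U$ and $V$ of a correlated classical source
and must convey both, without loss, over a classical-quantum multiple access
channel. Wilde and Savov gave sufficient conditions for this task. We determine
how far the resulting rate can be improved when the senders share entanglement
with each other. For every finite-alphabet source in which neither component
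determines the other, the supremum of the improvement factor over all channels is
$2+I(U;V|W)/\max\{H(U|V),H(V|U)\}$, where $W$ is the common part of the source.
Deterministic classical channels with large alphabets approach this value. They do
so even when the comparison is with the best unassisted code, and with an
arbitrarily small number of ebits per source letter. The factor is unbounded
already among binary sources, although it is at most two for independent messages.
For channels with output dimension $d$, the largest factor lies between
$\Omega(\log d/(\log\log d)^{2})$ and $O(\log d)$.
\end{abstract}

Consider two senders who record the components $U$ and $V$ of a memoryless source
with law $p(u,v)$, and a receiver who needs both records. Their only link is a
classical-quantum (cq) multiple access channel, which turns inputs $x_1$ and $x_2$
into a state $\rho_{x_1,x_2}$ of a system $B$. Wilde and Savov \cite{WS12} extended
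a classical theorem of Cover, El Gamal, and Salehi (CES) \cite{CES80} to this
setting. They showed that one source letter can be sent per channel use whenever
\begin{equation}
\begin{aligned}
H(U|V)  &< I(X_1;B|X_2VS),\\
H(V|U)  &< I(X_2;B|X_1US),\\
H(UV|W) &< I(X_1X_2;B|WS),\\
H(UV)   &< I(X_1X_2;B)
\end{aligned}
\label{eq:WS}
\end{equation}
for some $p(s)\,p(x_1|u,s)\,p(x_2|v,s)$. Here $W$ is the common part of $U$ and $V$
in the sense of G\'acs and K\"orner \cite{GK73}. The receiver in their protocol is
quantum, but the encoders are classical. How much faster could the source be sent if
the encoders were arbitrary and could share entanglement?

Dueck showed that the CES conditions are not necessary \cite{D81}, and later work
developed classical codes that go beyond them \cite{P16,SP17}. Entanglement between
the senders has been studied for independent messages. Building on an idea of Quek
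and Shor \cite{QS17}, Leditzky et al.\ found a classical multiple access channel
whose sum capacity increases with entanglement \cite{LALS20}. Seshadri et al.\ showed
that the increase for that channel is at least $4.7\%$ \cite{SLSS23}, and Pereg,
Deppe, and Boche gave bounds for general channels \cite{PDB23}. Yao and Jafar proved
that two senders with independent messages gain at most a factor of two on a
classical channel \cite{YJ26a}, and that non-signaling boxes approach this factor
\cite{YJ26b}. They obtained unbounded gains from entanglement in a different model,
in which the channel has a state that the senders observe \cite{YJ26a}.

We show that correlation in the source removes the barrier of two, with no channel
state, and we find exactly what replaces it. Rates are measured in source letters per
channel use. Let $R_\theta$ be the optimal rate when the senders share $\theta$ ebits
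per source letter. Thus $R_0$ is the optimal unassisted rate, and $R_\infty$ is the
optimal rate with unlimited entanglement. Let $\Rsep$ be the rate that \eqref{eq:WS}
guarantees when the input distributions do not depend on the source.
Section~\ref{sec:task} gives precise definitions. Throughout, alphabets and dimensions
are finite, and the receiver holds no share of the entanglement.

\begin{theorem}
\label{thm:source}
Let $(U,V)$ be a source with $H(U|V)>0$ and $H(V|U)>0$, and put
\[
\Gamma\equiv 2+\frac{I(U;V|W)}{\max\{H(U|V),H(V|U)\}} .
\]
\begin{enumerate}
\item On every cq multiple access channel,
$\Rsep\le R_0\le R_\infty\le\Gamma\,\Rsep$.
\item For every $\gamma<\Gamma$ and every $\theta>0$, there is a deterministic
classical multiple access channel on which $R_0>0$ and $R_\theta\ge\gamma R_0$.
\end{enumerate}
\end{theorem}

So no code, entangled or not, improves on the Wilde--Savov theorem by more than the
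factor $\Gamma$. With a little entanglement, this factor is approached even in
comparison with every unassisted code. The source in the original CES example, which
is uniform on $\{(0,0),(0,1),(1,1)\}$, has $\Gamma=\frac32\log_2 3\approx2.38$. A
pair of uniform bits that differ with probability $q\in(0,1)$ has
$\Gamma=1+1/H(q,1-q)$, which diverges as $q\to0$. In general $\Gamma$ exceeds two
precisely when the common part fails to account for all of the mutual information.

Our second result says how large a channel must be to give a large gain.

\begin{theorem}
\label{thm:dimension}
For every source as in Theorem~\ref{thm:source} and every cq multiple access channel
with output dimension $d$,
\[
R_\infty\le 64\left(1+\ln(d^2+2)\right)\Rsep .
\]
Conversely, there is a constant $c>0$ such that for every sufficiently large $d$,
some such source and some deterministic classical channel with at most $d$ output
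letters satisfy $R_0>0$ and
\[
R_\infty\ge \frac{c\log d}{(\log\log d)^2}\,R_0 .
\]
\end{theorem}

Our channels deliver a pair of labels only when the senders also win a nonlocal game
on those labels. This way of making a channel from a game follows
Refs.~\cite{QS17,LALS20}, and Ref.~\cite{YJ26b} also erases the output on a loss. The
game uses tensor products of the bases from the Khot--Vishnoi game \cite{BRSW12}. We
draw them independently for each label, as in the random Bell inequalities of
Refs.~\cite{JP11,R11}.

The main difficulty is the bound on $R_0$. The senders choose their own labels, so
the game must stay hard when they use only an exponentially small fraction of them.
Moreover, they can correlate their inputs through arbitrarily many source letters, so
there is no reduction to independent inputs as there is for independent messages. We
restore independence by revealing one randomly chosen component of each source
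letter. The hypercontractivity of Ahlswede and G\'acs \cite{AG76} then shows that
unpredictable labels remain unpredictable after this step. For
Theorem~\ref{thm:dimension} we use maximal correlation instead, a tool that Kang and
Ulukus applied to this coding problem \cite{KU11}.

Section~\ref{sec:task} defines the codes and their rates. Section~\ref{sec:upper}
proves the upper bounds in both theorems, and Section~\ref{sec:lower} proves the lower
bounds. Section~\ref{sec:conclusion} lists open problems. Three lemmas are proved in
the appendices.

\section{Information Processing Task}
\label{sec:task}

We write $\log$ for the logarithm to base two, and we assume that every source letter
has positive marginal probability. Form the bipartite graph that joins $u$ to $v$ when
$p(u,v)>0$. The common part $W$ names the connected component that contains $(U,V)$.

The \emph{maximal correlation} of $(U,V)$ is the least $\varrho\ge0$ such that
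$\mathrm{Cov}(f(U),g(V))\le\varrho\sqrt{\Var f(U)\,\Var g(V)}$ for all real functions
$f$ and $g$. It is less than one exactly when the graph is connected. The maximal
correlation of a tuple of independent pairs is the largest of the individual values
\cite{W75}. In particular, the common part of $m$ source letters $(U^m,V^m)$ is $W^m$.

We abbreviate
\[
h_1\equiv H(U|V),\qquad h_2\equiv H(V|U),\qquad h_{12}\equiv H(UV|W),\qquad
\lambda\equiv\log(|\mathcal U||\mathcal V|),
\]
and we number the senders so that $h_1\ge h_2>0$. Since $h_{12}=h_1+h_2+I(U;V|W)$, the
definition of $\Gamma$ is equivalent to
\begin{equation}
h_{12}=(\Gamma-1)h_1+h_2. \label{eq:gamma}
\end{equation}

In an $(m,n)$ code, the senders share a bipartite state that is independent of the
source. Sender~1 measures her half with a positive operator-valued measure (POVM) that
depends on $u^m$, and the outcome is her input $x_1^n$. Sender~2 obtains $x_2^n$ from
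$v^m$ in the same way. The receiver measures $\bigotimes_i\rho_{x_{1i},x_{2i}}$ and
announces an estimate of $(u^m,v^m)$. A rate $R$ is \emph{achievable} if there is a
sequence of codes with $n\to\infty$, $m/n\to R$, and error probability tending to zero.

The supremum of the achievable rates is $R_\infty$. If the shared state must consist of
at most $\theta m$ maximally entangled qubit pairs (ebits), the supremum is $R_\theta$.
Classical randomness, private or shared, can be fixed at its best value. We may
therefore take the encoders to be deterministic when $\theta=0$.

Finally, define
\begin{equation}
\Rsep\equiv\sup_{p(s)p(x_1|s)p(x_2|s)}\min\left\{
\frac{I(X_1;B|X_2S)}{h_1},\ \frac{I(X_2;B|X_1S)}{h_2},\
\frac{I(X_1X_2;B|S)}{h_{12}},\ \frac{I(X_1X_2;B)}{H(UV)}\right\}.
\label{eq:sep}
\end{equation}
If $m/n<\Rsep$, then \eqref{eq:WS} holds for the source $(U^m,V^m)$ and $n$ copies of
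the channel, with product input distributions that ignore the source. The Wilde--Savov
theorem therefore gives $\Rsep\le R_0$. The inequalities $R_0\le R_\theta\le R_\infty$
hold by definition.

We also need the quantities
\[
C_1\equiv\max_{p(x_1,x_2)}I(X_1;B|X_2),\qquad C_2\equiv\max_{p(x_1,x_2)}I(X_2;B|X_1).
\]
Each maximum is attained with the conditioning input held constant. Thus $C_j$ is the
capacity available to Sender~$j$ while the other sender repeats a suitable letter.

\section{Upper Bound Proof}
\label{sec:upper}

This section proves part~1 of Theorem~\ref{thm:source} and the first half of
Theorem~\ref{thm:dimension}. We extract a joint input distribution from an entangled
code and convert it into a distribution allowed in \eqref{eq:sep}. The dependence on
dimension comes from the following lemma, which is proved in Appendix~\ref{app:JS}.

\begin{lemma}
\label{lem:JS}
If $B$ has dimension $d$, then every $p(x_1,x_2)$ satisfies
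$I(X_1X_2;B)\le g_d\max\{C_1,C_2\}$, where $g_d\equiv32(1+\ln(d^2+2))$.
\end{lemma}

\begin{proof}[Proof of the upper bounds]
Let $R$ be achievable with entanglement.\bigskip

\textbf{Outer Bound.} We claim that some joint distribution $p(x_1,x_2)$ satisfies
\begin{equation}
Rh_1\le I(X_1;B|X_2),\qquad Rh_2\le I(X_2;B|X_1),\qquad R\,H(UV)\le I(X_1X_2;B).
\label{eq:outer}
\end{equation}
This is a cut-set argument; compare Ref.~\cite{FF24} for independent messages.

Fano's inequality and data processing give $H(U^mV^m|B^n)=o(n)$. Sender~1 cannot
signal to Sender~2 by her choice of measurement, so $I(U^m;X_2^n|V^m)=0$. Hence
\begin{align*}
mh_1=H(U^m|V^mX_2^n)&\le I(U^m;B^n|V^mX_2^n)+o(n)\\
&\le H(B^n|X_2^n)-H(B^n|U^mV^mX_1^nX_2^n)+o(n)\\
&\le\sum_{i=1}^n\left[H(B_i|X_{2i})-H(B_i|X_{1i}X_{2i})\right]+o(n).
\end{align*}
The second inequality holds because conditioning does not increase entropy. The third
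uses subadditivity and the product form of the output given the inputs.

By concavity of conditional entropy, the last sum is at most $nI(X_1;B|X_2)$, evaluated
at the average over $i$ of the laws of $(X_{1i},X_{2i})$. The same argument bounds $mh_2$
by $nI(X_2;B|X_1)+o(n)$ and $mH(UV)$ by $nI(X_1X_2;B)+o(n)$, at the same average law.
Any limit point of these laws satisfies \eqref{eq:outer}.\bigskip

\textbf{Dependence on the Source.} Draw $(X_1,X_2)$ from the distribution in
\eqref{eq:outer}. Independently, let $J=1$ with probability $1/\Gamma$ and $J=2$
otherwise, and set $S=(J,X_J)$. Given $S$, one of the inputs is constant, so the joint
law has the form $p(s)p(x_1|s)p(x_2|s)$. Using $\Gamma\ge2$ and \eqref{eq:gamma}, we
obtain
\begin{align*}
I(X_1;B|X_2S)&=(1-1/\Gamma)\,I(X_1;B|X_2)\ \ge\ Rh_1/\Gamma,\\
I(X_2;B|X_1S)&=(1/\Gamma)\,I(X_2;B|X_1)\ \ge\ Rh_2/\Gamma,\\
I(X_1X_2;B|S)&=(1-1/\Gamma)\,I(X_1;B|X_2)+(1/\Gamma)\,I(X_2;B|X_1)\ \ge\ Rh_{12}/\Gamma .
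\end{align*}
The quantity $I(X_1X_2;B)$ is unchanged and is at least $R\,H(UV)$. Therefore
$\Rsep\ge R/\Gamma$.\bigskip

\textbf{Dependence on the Dimension.} This time let $S$ be a fair coin that selects a
sender. The selected sender uses a capacity-achieving distribution, and the other uses
the corresponding constant letter. The first two numerators in \eqref{eq:sep} are then
$C_1/2$ and $C_2/2$, and the last two are at least $(C_1+C_2)/2$. On the other hand,
\eqref{eq:outer} and Lemma~\ref{lem:JS} give
\[
Rh_1\le C_1,\qquad Rh_2\le C_2,\qquad Rh_{12}\le R\,H(UV)\le g_d\,(C_1+C_2).
\]
Therefore $\Rsep\ge R/(2g_d)$.
\end{proof}

\section{Lower Bound Proof}
\label{sec:lower}

This section proves part~2 of Theorem~\ref{thm:source} and the second half of
Theorem~\ref{thm:dimension}. One construction serves for both. We build the channel,
give an entangled code for it, bound all unassisted codes, and then choose the
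parameters.

Suppose that each \emph{label} $y$ has been assigned an orthonormal basis
$\{|\psi_{y,\alpha}\rangle\}_{\alpha=1}^M$ of $\mathbb R^M$. For pairs $x=(y,\alpha)$,
define
\[
L(x_1,x_2)\equiv M\langle\psi_{x_1}|\psi_{x_2}\rangle^2,\qquad
\Phi_x\equiv\sqrt M\left(|\psi_x\rangle\langle\psi_x|-I/M\right).
\]
In terms of the Hilbert--Schmidt inner product and norm,
\begin{equation}
L(x_1,x_2)=1+\langle\Phi_{x_1},\Phi_{x_2}\rangle,\qquad \|\Phi_x\|_2^2=M-1.
\label{eq:L}
\end{equation}
If the two halves of $M^{-1/2}\sum_i|i\rangle|i\rangle$ are measured in the bases of
$y_1$ and $y_2$, the outcomes $(\alpha_1,\alpha_2)$ occur with probability
$L(x_1,x_2)/M^2$. The first lemma provides bases for which these outcomes make $L$
large, while independent, well-spread labels keep $L$ small on average.

\begin{lemma}
\label{lem:bases}
For $N\ge2$ and $0<\epsilon\le1/2$ there is a power of two $M\ge1/\epsilon$, depending
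only on $N$ and $\epsilon$, with
\[
\log M=O\!\left(\log(1/\epsilon)\,\log\log(N/\epsilon)\right)
\]
and with the following property. Let $\mathcal Y_1$ and $\mathcal Y_2$ be disjoint sets
with $N$ labels in total, and let $P$ be a distribution on
$\mathcal Y_1\times\mathcal Y_2$. Then the bases can be chosen so that:
\begin{enumerate}
\item[(i)] If $(y_1,y_2)$ has law $P$ and the maximally entangled state is measured as
above, then $\Pr\{L<1/\epsilon\}\le2\epsilon$.
\item[(ii)] If $\mu\ge0$ has total mass at most one and
$\sum_\alpha\mu(y,\alpha)\le M^{-3}$ for every label $y$, then
$\|\sum_x\mu(x)\Phi_x\|_2\le2$.
\end{enumerate}
\end{lemma}

For the second lemma, toss an independent fair coin for each source letter. Let
$Z_j=(1,U_j)$ or $Z_j=(2,V_j)$ according to the $j$th coin. Then $Z^m$ determines $W^m$.
Given $Z^m$, the letters are independent and one component of each is constant, so
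$U^m$ and $V^m$ are independent.

\begin{lemma}
\label{lem:hyper}
There is a $\kappa>0$, depending only on the source, such that for every $m$, every
$w^m$, and every event $\mathcal A$ determined by $U^m$ alone or by $V^m$ alone,
\[
\E\left[\Pr\{\mathcal A|Z^m\}^2\,\middle|\,W^m=w^m\right]
\le\Pr\{\mathcal A|W^m=w^m\}^{1+\kappa}.
\]
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:bases} and~\ref{app:hyper}.\bigskip

\begin{proof}[Proof of the lower bounds]
The first three stages are common to both theorems.\bigskip

\textbf{Channel Generation.} The parameters are a block length $k$, a number
$\epsilon\in(0,1/2]$ with $6\epsilon\lambda\le h_2$, and a set
$\mathcal T\subseteq\mathcal U^k\times\mathcal V^k$ with
$\Pr\{(U^k,V^k)\in\mathcal T\}\ge1-\epsilon$. Apply Lemma~\ref{lem:bases} with
$\mathcal Y_1=\mathcal U^k$ and $\mathcal Y_2=\mathcal V^k$, regarded as disjoint, and
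with $P$ the law of $(U^k,V^k)$. The channel has inputs $x_1=(y_1,\alpha_1)$ and
$x_2=(y_2,\alpha_2)$, and its output is the classical letter
\[
B=\begin{cases}
(y_1,y_2)&\text{if }(y_1,y_2)\in\mathcal T\text{ and }L(x_1,x_2)\ge1/\epsilon,\\
\bot&\text{otherwise.}
\end{cases}
\]
We denote the two maximum degrees of $\mathcal T$ by
\[
\Delta_1\equiv\max_{y_2}|\{y_1:(y_1,y_2)\in\mathcal T\}|,\qquad
\Delta_2\equiv\max_{y_1}|\{y_2:(y_1,y_2)\in\mathcal T\}| .
\]

\textbf{Encoding and Decoding with Entanglement.} The senders cut the source into
blocks of $k$ letters, and they spend one channel use and $\log M$ ebits on each block.
Each sender takes the observed block as the label, measures in its basis, and inputs the
label together with the outcome. By Lemma~\ref{lem:bases}(i), the output is $\bot$ with
probability at most $3\epsilon$. Otherwise it equals $(U^k,V^k)$. Thus
\[
H(U^kV^k|B)\le3\epsilon k\lambda .
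\]

The triples $(U^k,V^k,B)$ for different blocks are independent and identically
distributed. By the Slepian--Wolf theorem \cite{SW73}, with the outputs as side
information, the receiver can recover all blocks once each sender supplies a further
message. Any rate above $3\epsilon k\lambda$ bits per block suffices for these messages.

The senders transmit the two messages in turn, at rates close to $C_1$ and $C_2$. To
bound these capacities, use the input distribution just described together with
$I(U^k;X_2|V^k)=0$:
\[
C_1\ge H(B|X_2)\ge I(U^k;B|V^kX_2)\ge kh_1-3\epsilon k\lambda\ge kh_2/2 .
\]
In the same way, $C_2\ge kh_2/2$. The messages therefore need, in the limit, at most
$12\epsilon\lambda/h_2$ further channel uses per block. We conclude that
\begin{equation}
R_\theta\ge\frac{k}{1+12\epsilon\lambda/h_2}\qquad\text{whenever }\theta\ge\frac{\log M}{k}.
\label{eq:ent}
\end{equation}

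\textbf{Converse without Entanglement.} Consider any $(m,n)$ code with deterministic
encoders, and fix a threshold $\eta\in(0,1)$. At a given channel use, the input $X_1$ is
a function of $U^m$ and the input $X_2$ is a function of $V^m$. Let $Y_1$ and $Y_2$ be
their labels.

Given $W^m=w^m$, call a value $y$ of $Y_j$ \emph{frequent} if
$\Pr\{Y_j=y|W^m=w^m\}>\eta$, and \emph{rare} otherwise. For each $w^m$, each sender has
at most $1/\eta$ frequent labels. Define
\[
K=\begin{cases}
0&\text{if }B=\bot,\\
1&\text{if }B\ne\bot\text{ and }Y_2\text{ is frequent},\\
2&\text{if }B\ne\bot,\ Y_2\text{ is rare, and }Y_1\text{ is frequent},\\
3&\text{if }B\ne\bot\text{ and both labels are rare.}
\end{cases}
\]
The following table bounds the number of values that $B$ can take in each case. Its
second row uses the fact that $U^m$ determines both $Y_1$ and $W^m$.
\[
\begin{array}{c|cccc}
 &K=0&K=1&K=2&K=3\\\hline
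\text{given }W^m&1&\Delta_1/\eta&\Delta_2/\eta&2^{k\lambda}\\
\text{given }U^m&1&1/\eta&\Delta_2&2^{k\lambda}
\end{array}
\]

Let $t_j$ be the average of $\Pr\{K=j\}$ over the $n$ channel uses. Along a reliable
sequence of codes, Fano's inequality gives
\[
mh_{12}\le\sum_iH(B_i|W^m)+o(n),\qquad mh_2\le\sum_iH(B_i|U^m)+o(n).
\]
Since $H(K)\le2$, the table yields
\begin{align}
(m/n)\,h_{12}&\le2+\log(1/\eta)+t_1\log\Delta_1+t_2\log\Delta_2+t_3k\lambda+o(1),
\label{eq:conv1}\\
(m/n)\,h_2&\le2+\log(1/\eta)+t_2\log\Delta_2+t_3k\lambda+o(1).
\label{eq:conv2}
\end{align}
For each theorem we now choose the parameters and show that $t_3\le6\epsilon$ for every
code, however large $m$ may be.\bigskip

\textbf{Parameters for Theorem~\ref{thm:source}.} Fix a small $\epsilon$, put
$\eta=2^{-\epsilon k}$, and let
\[
\mathcal T=\left\{(u^k,v^k):\ p(u^k|v^k)\ge2^{-k(h_1+\epsilon)},\ \
p(v^k|u^k)\ge2^{-k(h_2+\epsilon)}\right\}.
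\]
Then $\log\Delta_j\le k(h_j+\epsilon)$. By the law of large numbers, $\mathcal T$ has
probability at least $1-\epsilon$ for large $k$. With $\epsilon$ fixed we have
$\log M=O(\log k)$, so we may also take $k$ large enough that
\begin{equation}
k\ge2/\epsilon,\qquad \log M\le\theta k,\qquad 2M^3\eta^{\kappa}\le\epsilon .
\label{eq:large}
\end{equation}

Fix a channel use. Say that $z^m$ \emph{exposes} a value $y$ of $Y_j$ if
$\Pr\{Y_j=y|Z^m=z^m\}>M^{-3}$. We first show that rare labels are seldom exposed. With
all probabilities conditioned on $W^m=w^m$, and with $\mathcal I$ the indicator
function, Lemma~\ref{lem:hyper} gives
\begin{align*}
\Pr\{Y_j\text{ is rare and exposed}\}
&=\sum_{y\text{ rare}}\E\Big[\Pr\{Y_j=y|Z^m\}\;
  \mathcal I\big(\Pr\{Y_j=y|Z^m\}>M^{-3}\big)\Big]\\
&\le M^3\sum_{y\text{ rare}}\E\left[\Pr\{Y_j=y|Z^m\}^2\right]\\
&\le M^3\sum_{y\text{ rare}}\Pr\{Y_j=y\}^{1+\kappa}\ \le\ M^3\eta^\kappa .
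\end{align*}

Next we show that two unexposed labels seldom get through the channel. Condition on
$Z^m=z^m$, which makes the inputs independent. Let $\mu_j$ be the conditional law of
$X_j$ restricted to unexposed labels, without renormalizing. By \eqref{eq:L} and
Lemma~\ref{lem:bases}(ii),
\[
\sum_{x_1,x_2}\mu_1(x_1)\mu_2(x_2)L(x_1,x_2)
\le1+\Big\|\sum_x\mu_1(x)\Phi_x\Big\|_2\Big\|\sum_x\mu_2(x)\Phi_x\Big\|_2\le5 .
\]
An output other than $\bot$ requires $L\ge1/\epsilon$. By Markov's inequality, the
probability that $B\ne\bot$ and neither label is exposed is at most $5\epsilon$. Adding
the two estimates and using \eqref{eq:large}, we get
\[
\Pr\{K=3\}\le5\epsilon+2M^3\eta^\kappa\le6\epsilon .
\]

Let $R$ be achievable without entanglement. Pass to a subsequence of codes along which
$t_1$ and $t_2$ converge, and keep the same names for their limits. Put
$\delta=3\epsilon+6\epsilon\lambda$. Since $t_1\le1-t_2$, the bounds \eqref{eq:conv1} and
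\eqref{eq:conv2} become
\[
(R/k)\,h_{12}\le h_1-t_2(h_1-h_2)+\delta,\qquad (R/k)\,h_2\le t_2h_2+\delta .
\]
Add $(h_1-h_2)/h_2$ times the second inequality to the first. This eliminates $t_2$, and
by \eqref{eq:gamma} it leaves $(R/k)\,\Gamma h_1\le h_1+\delta h_1/h_2$. Hence
\[
R_0\le\frac{k}{\Gamma}\left(1+\frac{\delta}{h_2}\right).
\]
Part~1 of the theorem and \eqref{eq:ent} show that $R_0\ge R_\theta/\Gamma>0$. Dividing,
we find
\[
\frac{R_\theta}{R_0}\ge\frac{\Gamma}{(1+\delta/h_2)(1+12\epsilon\lambda/h_2)},
\]
which exceeds $\gamma$ if $\epsilon$ was chosen small enough.\bigskip

\textbf{Parameters for Theorem~\ref{thm:dimension}.} Let
$b=\lfloor\frac12\log(d-1)\rfloor$, and take
\[
\mathcal U=\mathcal V=\mathbb F_2^b,\qquad k=1,\qquad\epsilon=1/b .
\]
Then $\lambda=2b$, and the channel has at most $4^b+1\le d$ output letters. The number
$M$ is now fixed, whatever the law of the source. It satisfies $M\ge b$ and
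$\log M=O(\log^2b)$.

The source is a random edge of a Cayley expander, which we obtain by the usual random
choice of generators \cite{AR94}. Draw $\Delta=2bM^2$ vectors $e_1,\dots,e_\Delta$
independently and uniformly from $\mathbb F_2^b$. For each $a\ne0$, Hoeffding's
inequality shows that
\begin{equation}
\Big|\frac1\Delta\sum_{j}(-1)^{a\cdot e_j}\Big|\le\frac1M \label{eq:bias}
\end{equation}
fails with probability at most $2\exp(-b)$. For large $b$ we can therefore fix the
vectors so that \eqref{eq:bias} holds for all $a\ne0$. Let $U$ be uniform and let
$V=U+E$, where $E$ is an independent, uniformly chosen entry of this list.

The characters of $\mathbb F_2^b$ diagonalize the transition matrix from $U$ to $V$. So
the maximal correlation of $(U^m,V^m)$ is at most $1/M$ for every $m$. In particular $W$
is constant, and $h_{12}\ge b$. By Parseval's identity,
\[
h_1=h_2=H(E)\ge-\log\sum_e\Pr\{E=e\}^2\ge-\log(2^{-b}+M^{-2}).
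\]
For large $b$ this is at least $12=6\epsilon\lambda$, as the construction requires. Let
$\mathcal T$ be the support of the source, so that $\Delta_1,\Delta_2\le\Delta$. Then
\eqref{eq:ent} gives $R_\infty\ge1/3$.

For the converse, take $\eta=M^{-3}$ and fix a channel use. Let $\Psi_j=\Phi_{X_j}$ if
$Y_j$ is rare, and $\Psi_j=0$ otherwise. Lemma~\ref{lem:bases}(ii) gives
$\|\E\Psi_j\|_2\le2$. The matrix $\Psi_1$ is a function of $U^m$, and $\Psi_2$ is a
function of $V^m$. Applying the maximal correlation bound to each entry, and then the
Cauchy--Schwarz inequality, we get
\[
\E\langle\Psi_1,\Psi_2\rangle\le\langle\E\Psi_1,\E\Psi_2\rangle
+\frac1M\sqrt{\E\|\Psi_1\|_2^2\;\E\|\Psi_2\|_2^2}\le5 .
\]
By \eqref{eq:L}, $\E[L\cdot\mathcal I(\text{both labels are rare})]\le6$. Markov's
inequality again gives $\Pr\{K=3\}\le6\epsilon$. Now \eqref{eq:conv1} yields
\[
R_0\,b\le2+3\log M+\log\Delta+12=O(\log^2b).
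\]
As before $R_0>0$, and so
$R_\infty/R_0=\Omega(b/\log^2b)=\Omega(\log d/(\log\log d)^2)$.
\end{proof}

\bigskip

The last example gives an unbounded gain even if entanglement is rationed per channel
use. Insert idle channel uses until the entangled code runs at rate $1/(\sqrt b\log M)$.
It then consumes $1/\sqrt b$ ebits per channel use, and its rate still exceeds $R_0$ by a
factor of $\Omega(\sqrt b/\log^4b)$.

\section{Conclusion}
\label{sec:conclusion}

For each finite source in which neither component determines the other, we have found
the supremum of the factor by which entanglement between the senders can improve on the
Wilde--Savov theorem. The same supremum results if that theorem is replaced by the best
unassisted code. Its excess over two comes from $I(U;V|W)$, the mutual information that
lies outside the common part.

The channels that approach the supremum are tailored to the source, are obtained by a
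random construction, and have large alphabets. Our results leave the following questions
open:
\begin{enumerate}
\item What is the exact order of growth in Theorem~\ref{thm:dimension}? The two bounds
differ by a factor of order $(\log\log d)^2$.
\item Can a number of ebits that is sublinear in the block length increase the rate for
a fixed source and a fixed channel?
\item Does Theorem~\ref{thm:source} survive if the ebits are noisy? The senders have no
link over which to distill them.
\item How large is the gain for correlated sources on natural channels, such as the
bosonic ones mentioned in Ref.~\cite{WS12}?
\end{enumerate}

\appendix

\section{Random Bases}
\label{app:bases}

We use Bonami's inequality \cite[Chapter~9]{OD14}. It states that if
$F=\sum_Q\widehat F(Q)\prod_{i\in Q}\zeta_i$ is a real multilinear polynomial in
independent uniform signs $\zeta_i$, and $r\ge2$, then
\begin{equation}
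(\E|F|^r)^{2/r}\le\sum_Q(r-1)^{|Q|}\widehat F(Q)^2 . \label{eq:bonami}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bases}]
Put $\ell=\lceil5\log(1/\epsilon)\rceil$. Since $(2/\pi)^5<1/8$, we have
$(2/\pi)^\ell\le\epsilon^3$. Let $r$ be the least power of two with
$r\ge\max\{2\log(2N),100\ell^2\}$, and set
\[
t=32r^2,\qquad M=t^\ell .
\]
Then $M\ge\max\{64,1/\epsilon\}$, and $\log M=\ell(5+2\log r)$ has the stated order.
Since $\ell\le\sqrt r/10$ and $5+2\log r\le5\sqrt r$, we also have $\log M\le r/2$. Hence
\begin{equation}
M2^{-r}\le1/(2N). \label{eq:r}
\end{equation}

For each label $y$, draw independent uniform signs $\xi_y(j,i)$, where $1\le j\le\ell$
and $i\in\mathbb F_2^{\log t}$. Index the outcomes by
$\alpha=(\alpha^{(1)},\dots,\alpha^{(\ell)})$ with $\alpha^{(j)}\in\mathbb F_2^{\log t}$,
and define
\[
|\psi_{y,\alpha}\rangle=\bigotimes_{j=1}^\ell
\frac1{\sqrt t}\sum_i(-1)^{\alpha^{(j)}\cdot i}\,\xi_y(j,i)\,|i\rangle .
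\]
For each $y$ this is an orthonormal basis. For fixed $(y,\alpha)$, the signs
$\zeta(j,i)=(-1)^{\alpha^{(j)}\cdot i}\xi_y(j,i)$ are independent and uniform.\bigskip

\textbf{Property (i).} A sum of $t$ independent uniform signs, with $t$ even, has mean
absolute value $t\binom{t}{t/2}2^{-t}\le\sqrt{2t/\pi}$. The labels $y_1$ and $y_2$ have
independent signs, so $\E\sqrt{L(x_1,x_2)}\le(2/\pi)^{\ell/2}\le\epsilon^{3/2}$ for all
fixed $x_1,x_2$. The probability in (i) is
\[
\sum_{x_1,x_2}\frac{P(y_1,y_2)}{M^2}\,L\;\mathcal I(L<1/\epsilon)
\le\epsilon^{-1/2}\sum_{x_1,x_2}\frac{P(y_1,y_2)}{M^2}\sqrt L .
\]
Its expectation over the signs is at most $\epsilon$. So (i) holds with probability at
least $1/2$.\bigskip

\textbf{Property (ii).} Fix a real $M\times M$ matrix $A$ with $\|A\|_2=1$ and a pair
$x=(y,\alpha)$. Index rows and columns by tuples $\mathbf i=(i_1,\dots,i_\ell)$. The
diagonal of $\Phi_x$ vanishes, and
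\[
F\equiv\langle A,\Phi_x\rangle=\frac1{\sqrt M}\sum_{\mathbf i\ne\mathbf i'}
A_{\mathbf i\mathbf i'}\prod_{j=1}^\ell\zeta(j,i_j)\,\zeta(j,i_j').
\]
A pair $(\mathbf i,\mathbf i')$ that differs in exactly $g\ge1$ places contributes a
multilinear monomial of degree $2g$. Exactly $2^gt^{\ell-g}$ pairs contribute that same
monomial. By the Cauchy--Schwarz inequality, the square of its coefficient is at most
$(2/t)^g$ times the sum of $A_{\mathbf i\mathbf i'}^2$ over those pairs. Now
\eqref{eq:bonami} gives
\[
(\E|F|^r)^{2/r}\le\max_{g\ge1}\,(2r^2/t)^g=1/16,
\]
and therefore $\Pr\{F>1/2\}\le2^{-r}$.

Call a label $y$ \emph{exceptional} for $A$ if $\langle A,\Phi_{y,\alpha}\rangle>1/2$ for
some $\alpha$. By \eqref{eq:r}, each label is exceptional with probability at most
$1/(2N)$, independently of the others. The probability that at least $4M^2$ labels are
exceptional is thus at most $N^{4M^2}(2N)^{-4M^2}=2^{-4M^2}$.

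The unit sphere of real $M\times M$ matrices has a $1/2$-net with at most
$5^{M^2}\le2^{3M^2}$ points. With probability at least $1-2^{-M^2}>1/2$, every point of
the net has fewer than $4M^2$ exceptional labels. Fix signs for which both this statement
and (i) hold.

Let $\mu$ be as in (ii), and put $\overline\Phi=\sum_x\mu(x)\Phi_x$. Some net point $A$
satisfies $\langle A,\overline\Phi\rangle\ge\|\overline\Phi\|_2/2$. Its exceptional labels
carry total mass at most $4M^2\cdot M^{-3}$, and $\langle A,\Phi_x\rangle\le\sqrt M$ for
every $x$. Hence
\[
\|\overline\Phi\|_2/2\le1/2+4/\sqrt M\le1,
\]
which proves (ii).
\end{proof}

\section{Hypercontractivity of the Half-Revealed Source}
\label{app:hyper}

Lemma~\ref{lem:hyper} is an instance of the results of Ref.~\cite{AG76}. We include a
direct argument.\bigskip

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Let $\varrho<1$ be the largest maximal correlation of the conditional laws $p(u,v|w)$.
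Let $p_{\min}$ be the smallest of the marginal probabilities $p(u)$ and $p(v)$. We show
that $\kappa=(1-\varrho^2)p_{\min}/8$ works. By symmetry it suffices to treat events
determined by $U^m$.

Start with one letter, and take all norms and expectations under $p(u,v|w)$. Let $f\ge0$
be a nonzero function of $U$. Then
\begin{equation}
\|\E[f|Z]\|_2^2=\tfrac12\|f\|_2^2+\tfrac12\|\E[f|V]\|_2^2
\le\|f\|_2^2-\tfrac12(1-\varrho^2)\Var f . \label{eq:gap}
\end{equation}
By H\"older's inequality, $\phi(x)=\|f\|_{2/(1+x)}^2$ is log-convex, and hence convex, on
$[0,1]$. Its derivative at zero satisfies
\[
-\phi'(0)=\E\left[f^2\ln\frac{f^2}{\E f^2}\right]\le\frac{\Var(f^2)}{\E f^2}
\le\frac{4\|f\|_\infty^2\Var f}{\E f^2}\le\frac{4\Var f}{p_{\min}},
\]
where the first inequality uses $\ln x\le x-1$. So
$\phi(\kappa)\ge\phi(0)+\kappa\phi'(0)$ is at least the right side of \eqref{eq:gap}.
That is,
\[
\|\E[f|Z]\|_2\le\|f\|_{2/(1+\kappa)} .
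\]

Given $W^m=w^m$, the pairs $(U_j,Z_j)$ are independent, and each satisfies this
inequality. Because $2/(1+\kappa)\le2$, Minkowski's inequality extends it, one coordinate
at a time, to all nonnegative functions of $U^m$. Taking $f$ to be the indicator of
$\mathcal A$ and squaring proves the lemma.
\end{proof}

\section{The Holevo Quantity and the Jensen--Shannon Divergence}
\label{app:JS}

Lemma~\ref{lem:JS} does not depend on the unit of information, so this appendix uses
nats. The quantum Jensen--Shannon divergence
\[
\JS(\rho,\sigma)\equiv\tfrac12D\big(\rho\,\big\|\,\tfrac{\rho+\sigma}2\big)
+\tfrac12D\big(\sigma\,\big\|\,\tfrac{\rho+\sigma}2\big)
\]
is the Holevo quantity of two equally likely states. It is jointly convex, and Virosztek
proved that $\sqrt{\JS}$ is a metric on states \cite{V21}.

For positive definite $\omega$ and Hermitian $X$, let
\[
\|X\|_\omega^2\equiv\int_0^\infty\Tr\{X(\omega+r)^{-1}X(\omega+r)^{-1}\}\,dr .
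\]
We follow the comparison method of Gao and Rouz\'e \cite[Section~2]{GR22}, which rests on
two facts. First, $\omega\le\beta\omega'$ implies $\|X\|_{\omega'}^2\le\beta\|X\|_\omega^2$.
Second, for states $\rho$ and $\sigma$ with $\sigma$ positive definite,
\begin{equation}
D(\rho\|\sigma)=\int_0^1(1-t)\,\|\rho-\sigma\|_{(1-t)\sigma+t\rho}^2\,dt .
\label{eq:taylor}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:JS}]
Suppose that $\rho\le\beta\sigma$, and work on the support of $\sigma$. Put
$X=\rho-\sigma$ and $\omega=\rho+\sigma$. The operator $(1-t)\sigma+t\rho$ dominates both
$t(1-t)\omega$ and $(1-t)\omega/(1+\beta)$. So \eqref{eq:taylor} gives
\[
D(\rho\|\sigma)\le\|X\|_\omega^2\int_0^1\min\{1/t,1+\beta\}\,dt
=(1+\ln(1+\beta))\,\|X\|_\omega^2 .
\]
Every mixture of $\rho$ and $\sigma$ is at most $\omega$. Applying \eqref{eq:taylor} to
each of the two terms of $\JS$ therefore gives $\JS(\rho,\sigma)\ge\|X\|_\omega^2/8$.
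Together, these bounds show that
\begin{equation}
D(\rho\|\sigma)\le8\,(1+\ln(1+\beta))\,\JS(\rho,\sigma). \label{eq:DJS}
\end{equation}

Write $x=(x_1,x_2)$, $\overline\rho=\sum_xp(x)\rho_x$, and $C=\max\{C_1,C_2\}$. If $x$ and
$x'$ differ in only one input, then $\JS(\rho_x,\rho_{x'})\le C$. The triangle inequality
gives $\JS(\rho_x,\rho_{x'})\le4C$ for all $x$ and $x'$. Convexity then gives
$\JS(\rho_x,\overline\rho)\le4C$.

By Carath\'eodory's theorem, we may assume that $p$ has at most $d^2+1$ atoms, without
changing $\overline\rho$ or $H(B|X_1X_2)$. Each atom satisfies
$\rho_x\le\overline\rho/p(x)$. From \eqref{eq:DJS} and Jensen's inequality,
\[
I(X_1X_2;B)=\sum_xp(x)D(\rho_x\|\overline\rho)
\le32C\sum_xp(x)\Big(1+\ln\Big(1+\frac1{p(x)}\Big)\Big)\le32C\,(1+\ln(d^2+2)),
\]
as required.
\end{proof}

\end{document}
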